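# Efficient estimation from spike times in stochastic Hodgkin-Huxley systems with Ornstein-Uhlenbeck noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hodgkin-Huxley neuron with known coefficients receives the input $\vartheta\,dt+dX_t$, where $X$ is an Ornstein-Uhlenbeck process with backdriving force $\tau$ and volatility $\sigma$. Only the spike times up to time $n$ are recorded. A spike is a passage of the membrane potential from a level $v_0$ to a higher level $v_1$. We prove local asymptotic normality for $(\vartheta,\tau,\sigma)$ at rate $\sqrt n$. For $\vartheta$ below an explicit bound, which exceeds $600$ when $v_0\ge40$, we show that the information matrix is invertible, and we construct asymptotically efficient estimators which do not use the starting point. In this range the optimal rate for $\vartheta$ is therefore exactly $\sqrt n$. It is known to be $\sqrt{n^3}$ when the membrane potential and the starting point are observed.

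## 1 Introduction

Consider a neuron whose membrane potential $V$ and gating variables $u=(u_1,u_2,u_3)\in[0,1]^3$, usually called $(n,m,h)$, solve

$$
dV_t=\vartheta\,dt+dX_t-F(V_t,u_t)\,dt,\qquad du_t=G(V_t,u_t)\,dt,\qquad dX_t=-\tau X_t\,dt+\sigma\,dW_t . \tag{1}
$$

Here $G_j(v,u)=\alpha_j(v)(1-u_j)-\beta_j(v)u_j$, and the coefficients are those of Izhikevich [Iz]:

$$
F(v,u)=36u_1^4(v+12)+120u_2^3u_3(v-120)+0.3(v-10.6),
$$

$$
\alpha_1=\frac{0.1-0.01v}{e^{1-0.1v}-1},\qquad \alpha_2=\frac{2.5-0.1v}{e^{2.5-0.1v}-1},\qquad \alpha_3=0.07e^{-v/20},
$$

$$
\beta_1=0.125e^{-v/80},\qquad \beta_2=4e^{-v/18},\qquad \beta_3=\frac1{e^{3-0.1v}+1}.
$$

Höpfner [Hö1] constructed efficient estimators for $(\vartheta,\tau)$ when $V$ is observed continuously on $[0,n]$ and the starting point is known. His rate for $\vartheta$ is $\sqrt{n^3}$. Such data require an intracellular recording. What the neuron transmits to other neurons, and what an extracellular electrode provides, is its sequence of spike times. We ask how well this sequence determines $\theta=(\vartheta,\tau,\sigma)$. The volatility is now a parameter too, since no quadratic variation is observed.

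We use threshold detection with re-arming. Fix known levels $v_0<v_1$, put $L=v_1-v_0$ and $T_0=0$, and define

$$
S_j=\inf\{t\ge T_{j-1}:V_t\le v_0\},\qquad T_j=\inf\{t>S_j:V_t=v_1\},\qquad j\ge1. \tag{2}
$$

The data are the spike times $T_j\le n$. The times $S_j$ are not observed.

It is not clear in advance that the fast rate is lost. A perfect integrator, which fires when $\vartheta t+X_t$ first reaches a new multiple of $L$, emits $\vartheta n/L+O_P(1)$ spikes up to time $n$. Its spike count alone estimates $\vartheta$ at rate $n$. Nor is it clear that the spike times of (1) determine $\theta$ at all, since no formula for their law is available.

A bar over a function of $v$ denotes its average over $[v_0,v_1]$. Put

$$
\bar v=\frac{v_0+v_1}2,\qquad u^*_j=\frac{\bar\alpha_j}{\bar\alpha_j+\bar\beta_j},\qquad \vartheta^*=F(\bar v,u^*),\qquad \Theta=(0,\vartheta^*)\times(0,\infty)^2 . \tag{3}
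$$

We prove the following for every starting point of (1).

*i)* At every $\theta\in(0,\infty)^3$ the spike train experiment is locally asymptotically normal (LAN) with local scale $n^{-1/2}$. In particular, spike times cannot distinguish $\vartheta$ from $\vartheta+o(n^{-1/2})$, even if everything else is known.

*ii)* The information matrix is invertible whenever $\vartheta\ne\vartheta^*$, and $\theta$ is identifiable on $\Theta$.

*iii)* There is an estimator sequence, computed from the spike times alone, which attains the local asymptotic minimax bound at every point of $\Theta$.

If $v_0\ge40$, then $\vartheta^*>600$. For comparison, the simulations reported in [Hö1] show the deterministic neuron ceasing to oscillate at an input of about $163.5$.

The closest earlier results on spike trains of (1) are laws of large numbers, due to Höpfner, Löcherbach and Thieullen [HLT] and Höpfner [Hö2]. Holbach [Ho] proves LAN for periodic signals when the potential is observed. Identifiability and estimation from spike times have been studied for one-dimensional integrate-and-fire diffusions, where interspike intervals are i.i.d.; see [DL], [MI], [VL] and the survey [SG]. We know of no earlier result on optimal rates or efficiency for spike times of a conductance-based model. The classical likelihood theory for hidden Markov models ([BR], [DMR]) assumes finitely many states or a uniform minorization, and we have neither.

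The proof has three parts.

First, we cut the spike train into i.i.d. life cycles by Nummelin's splitting [Nu]. We differentiate their law in $\theta$ while holding the spike times fixed. For $\sigma$ this uses the Bessel bridge description of first passage paths, which Ichiba and Kardaras [IK] apply to passage time densities.

Second, the ends of the cycles are hidden, and we show that revealing a sparse subset of them adds almost no information. The comparison with a larger experiment follows Le Cam and Yang [LY1] and Gloter and Gobet [GG]. The qualitative mixing property behind it is in the spirit of van Handel [vH].

Third, we must show that the information does not degenerate. As in Douc [Do], this reduces to a question about finitely many consecutive observations. To answer it, we expand Laplace transforms of consecutive interspike intervals at infinity. The coefficients are differential operators in the hidden variables, integrated against an unknown stationary law. Two iterated commutators of these operators turn out to be *constants*. The unknown law then drops out, and the constants determine $\vartheta$ and $\tau$. Lie algebras of differential operators play a related role in nonlinear filtering [Br].

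The last argument uses the fact that (2) permits arbitrarily short interspike intervals. It does not cover the spike definition of [HLT] and [Hö2], which uses the gating variables and a fixed refractory time. It also gives no numerical lower bound for the information.

Section 2 constructs the life cycles and differentiates their law. Section 3.1 proves LAN (Theorem 1). Sections 3.2 and 3.3 treat short intervals and the information matrix (Theorem 2). Section 3.4 gives the efficient estimators (Theorem 3 and Corollary 1).

## 2 Functionals of the stochastic Hodgkin-Huxley process

Constants $C$ may change from line to line.

### 2.1 Coefficients and densities

Write $\lambda_j=\alpha_j+\beta_j$, $u_{j,\infty}=\alpha_j/\lambda_j$ and $F_\infty(v)=F(v,u_\infty(v))$.

**Lemma 1.**

a) We have $F(v,u)=F_1(u)v-F_0(u)$ with polynomials $F_0,F_1$, and $F_1\ge0.3$ on $[0,1]^3$. The rates $\alpha_j,\beta_j$ are positive and real analytic. They and their first derivatives are $O(e^{|v|})$.

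b) There is $v_*<v_0$ at which the three $\lambda_j$ are distinct, and at which $F_\infty'$ and all $u'_{j,\infty}$ are nonzero.

c) For $u\in(0,1)^3$, the functions $1,v,G_1(v,u),G_2(v,u),G_3(v,u)$ of $v$ are linearly independent on every interval.

d) If $v_0\ge40$, then $\vartheta^*>600$.

**Proof.** Part a) is read off from the formulas. As $v\to-\infty$, both $\lambda_j$ and $|G_j(\cdot,u)|$ grow like $e^{-v/80}$, $e^{-v/18}$, $e^{-v/20}$ for $j=1,2,3$. Together with analyticity this gives c).

The functions $u_{j,\infty}$ and $F_\infty$ have different limits at $\pm\infty$. Hence none of the analytic functions which must be nonzero in b) vanishes identically, and b) follows.

For $v\ge40$ we have $\alpha_1\ge0.3$, $\beta_1\le0.076$, $\alpha_3\le0.0095$ and $\beta_3\ge0.73$. Thus $(u_1^*)^4\ge0.4$ and $u^*_3\le0.013$, so that $\vartheta^*\ge36\cdot0.4\cdot52-120\cdot0.013\cdot80=624$. $\square$

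Put $Z=V-X$ and $\xi=(u,Z)$. Then $dV=b(V,\xi)\,dt+\sigma\,dW$, and $\xi$ follows the vector field $\mathsf V(V_t)$, where

$$
b=\vartheta-F(v,u)-\tau(v-z),\qquad \mathsf V(v)=G(v,u)\cdot\nabla_u+(\vartheta-F(v,u))\,\partial_z .
$$

Given its starting value, $\xi$ is a smooth functional of $\vartheta$ and of the path of $V$.

The times (2) cut the time axis into *phases*. In each phase $V$ runs until it hits a *target*, $v_0$ or $v_1$. A *state* $x$ consists of $(v,u,z)$ and the current target, with $v>v_0$ if the target is $v_0$ and $v<v_1$ otherwise. Let $D_i$ be the duration of the $i$-th phase and $d_i$ its initial distance from the target, so that $d_i=L$ for $i\ge2$. Let $I_t$ be the number of phases begun by time $t$.

Write $P_{x,\theta}$ for the law of (1). Under the reference law $P^0$, the potential is a Brownian motion with variance $\sigma^2$, and $\xi$ is the same functional of it. The drift grows at most linearly in $\sup_{s\le t}|V_s|$, so the two laws are locally equivalent. By Girsanov's theorem and Itô's formula, the density $\Lambda_t$ satisfies

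$$
\log\Lambda_t=\frac1{\sigma^2}\int_0^tb\,dV-\frac1{2\sigma^2}\int_0^tb^2ds=B(V_t,\xi_t)-B(V_0,\xi_0)-\int_0^tU(V_s,\xi_s)\,ds, \tag{4}
$$

where

$$
B(v,\xi)=\frac1{\sigma^2}\int_{v_1}^vb(v',\xi)\,dv',\qquad U=\frac{b^2}{2\sigma^2}+\frac12\partial_vb+\mathsf V(v)B .
$$

The last expression in (4) defines $\Lambda_t$ for every continuous path. Our bounds will be powers of

$$
M_t=\Big(1+t+|Z_0|+\sum_{i\le I_t}(1+d_i^2/D_i)\Big)\exp\Big(\sup_{s\le t}|V_s|\Big).
$$

**Lemma 2.** For every $p\ge1$ we have $E^0[\Lambda_tM_t^p]\le C(1+t)^C$, uniformly for $\theta$ in compact sets and $x$ in bounded sets of states with $d_1\ge L$.

**Proof.** Under $\Lambda_t\cdot P^0$ the potential solves (1) up to time $t$ and is Brownian afterwards. For large $|v|$, the sign of $F-\vartheta$ is that of $v$. Since $\dot Z=\vartheta-F(Z+X,u)$, it follows that $\sup_{s\le t}|Z_s|\le C+\sup_{s\le t}|X_s|$. Summing over unit intervals gives $E\exp(p\sup_{s\le t}|X_s|)\le C(1+t)$. This controls the exponential factor in $M_t$.

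It also shows that the $\frac14$-Hölder constant $H$ of $V$ on $[0,t+1]$ has moments of polynomial growth in $t$. A phase with $i\le I_t$ and $D_i\le1$ satisfies $L\le HD_i^{1/4}$. Hence $1/D_i\le1+(H/L)^4$ for all $i\le I_t$, and $I_t\le1+t(1+(H/L)^4)$. $\square$

### 2.2 Life cycles of the spike train

Fix $\theta_0=(\vartheta_0,\tau_0,\sigma_0)\in(0,\infty)^3$. We need a splitting which is explicit enough to be differentiated at $\theta_0$.

Let $C_0$ be the space of continuous $f:[0,1]\to\mathbb R$ with $f(0)=0$, under the supremum norm. Let $\Phi(\vartheta,x,f)\in\mathbb R^5$ be the value of $(V,\xi)$ at time $1$ when the system starts at $x$ and $V=v+f$. Put $x_*=(v_*,u_\infty(v_*),0)$. At $(x_*,0)$, the derivative $(\delta V,\delta u,\delta Z)$ of $\Phi$ in direction $f$ is given by

$$
\delta V=f(1),\qquad \delta u_j=\lambda_ju_{j,\infty}'\int_0^1e^{-\lambda_j(1-s)}f(s)\,ds,\qquad \delta Z-\sum_j\frac{\partial_{u_j}F}{\lambda_j}\,\delta u_j=-F_\infty'\int_0^1f(s)\,ds,
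$$

with coefficients taken at $x_*$. By Lemma 1 b), this derivative maps onto $\mathbb R^5$.

Choose smooth $e_1,\dots,e_5\in C_0$ with $\int\dot e_i\dot e_j=\delta_{ij}$ on whose span the derivative is bijective. Write $f=\sum c_ie_i+f^\perp$, where the $c_i=\int\dot e_i\,df$ are continuous linear functionals. Under $P^0$ the vector $c$ is independent of $f^\perp$ and has the $\mathcal N(0,\sigma^2I)$ density $\varphi_\sigma$.

The inverse function theorem provides a compact ball $\mathcal U$ around $\theta_0$, a ball $O$ around $x_*$, a ball $O'$ around $\Phi(\vartheta_0,x_*,0)$, and $\delta,\delta'>0$ with the following property. For $\theta\in\mathcal U$, $x\in O$ and $\|f^\perp\|<\delta'$, the map $c\mapsto\Phi$ is a diffeomorphism on $\{|c|<\delta\}$, and the image of $\{|c|<\delta/2\}$ contains $O'$. We take these neighbourhoods so small that all the paths involved stay below $v_0$, and that $\Phi$, $\log\Lambda_1$ and $\log|\det\partial_c\Phi|$ are bounded and Lipschitz on them.

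Take smooth functions $\chi,\chi_0,\chi_1\ge0$ with compact supports in $O$, $[0,\delta')$ and $O'$ respectively. We require $\chi(x_*)>0$, $\chi_0(0)>0$, and that $\nu(dx)=\chi_1^2(x)\,dx$ is a probability. Define

$$
r(\theta,x,f)=\varepsilon\,\big[\chi(x)\,\chi_0(\|f^\perp\|)\,\chi_1(\Phi)\big]^2\;1_{\{|c|<\delta\}}\;\frac{|\det\partial_c\Phi|}{\varphi_\sigma(c)\,\Lambda_1},
$$

with $\varepsilon>0$ so small that $r\le\frac12$. The function $\sqrt r$ is Lipschitz, because $r$ vanishes for $\delta/2\le|c|<\delta$. Changing variables from $c$ to $\Phi$ gives, for bounded $g$,

$$
E_{x,\theta}[\,r\,g(\Phi)\,]=\varepsilon\,\chi(x)^2\,E^0[\chi_0(\|f^\perp\|)^2]\;\nu(g). \tag{5}
$$

Choose $t_0>4$ so large that $\chi(v_*,u,0)>0$ whenever $|u_j-u_{j,\infty}(v_*)|\le e^{-\lambda_j(v_*)(t_0-4)}$ for all $j$. Cut time into blocks of length $t_0$. The *letter* $\eta_k$ is the set of spike times in block $k$, shifted to $(0,t_0]$. Let $\mathcal E$ be the set of letters with at least one spike in $(0,1)$ and none in $[1,t_0]$.

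At the end of block $k$, toss a coin $R_k\in\{0,1\}$ with success probability $r_k=1_{\mathcal E}(\eta_k)\,r$. Here $r$ is evaluated on the last unit interval of the block. A success is called a *regeneration*. Regenerations cut the sequence of letters into *words* $w_1,w_2,\dots$, and every word contains a spike. Let $\ell$ be the length of $w_1$. Write $q_{x,\theta}$ for the law of $w_1$ under $P_{x,\theta}$, and $q_\theta$ for its law under $P_{\nu,\theta}$. Let $\mathrm{Poi}$ be the law of a unit Poisson process on $(0,t_0]$.

**Proposition 1.** Let $\theta\in\mathcal U$ and let $x$ be any state.

a) The words are independent, and $w_2,w_3,\dots$ have law $q_\theta$.

b) Both $q_\theta$ and $q_{x,\theta}$ are equivalent to $\sum_{k\ge1}\mathrm{Poi}^{\otimes(k-1)}\otimes\mathrm{Poi}|_{\mathcal E}$.

c) We have $P_{x,\theta}(\ell>k)\le Ce^{-k/C}$, uniformly on $\mathcal U$ and on bounded sets of states.

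**Proof.** 1) On $\{r_k>0\}$ there is no spike in the last unit interval of block $k$. By (5), given a success and the history before that interval, the state at time $kt_0$ has law $\nu$. This gives a), once c) shows that the words are finite.

2) Suppose that $V_s\ge v_1$ at some time $s<1$, with $\xi_s$ arbitrary. Continue the path linearly through the points $(2,A)$ and $(3,v_*)$, and keep it at $v_*$ until time $t_0-1$. For any real $A$, neither this path nor a sufficiently close one produces a further spike.

By Lemma 1 a), $Z_{t_0-1}$ is continuous in $A$ and tends to $\mp\infty$ as $A\to\pm\infty$. Choose $A$ such that it vanishes. By the choice of $t_0$, the function $\chi$ is positive at the resulting state. Every tube around the path has positive probability, since the law of $V$ is equivalent to Wiener measure. By (5), the event that block $1$ has no spike after $s$ and that $r>0$ therefore has positive probability.

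3) Under $P^0$ the spike times form a delayed renewal process with positive densities. So the law of $\eta_1$ is equivalent to $\mathrm{Poi}$, from every state. The same holds for $P_{x,\theta}(\eta_1\in\cdot\,,R_1=0)$, because $r\le\frac12$. The strong Markov property at each $T_j<1$, together with step 2), shows that $P_{x,\theta}(\eta_1\in\cdot\,,R_1=1)$ is equivalent to $\mathrm{Poi}|_{\mathcal E}$. Induction over blocks gives b).

4) Consider the trajectories on $[0,t_0-1]$ with $V_{1/3}<v_0$ and $V_{2/3}>v_1$, with no passage from $v_0$ to $v_1$ after time $2/3$, and with $\chi>0$ at the end. They form an open set, which has positive probability by step 2). This probability is lower semicontinuous in $(v,u,z,\theta)$. Hence $P_{x,\theta}(R_1=1)$ is bounded below on bounded sets of states, uniformly on $\mathcal U$.

We have $\frac d{dt}|Z|\le-0.3|Z|+C(1+|X|)$. So for large $C_1$ the function $\mathcal W=Z^2+C_1X^2$ satisfies $E_{x,\theta}\mathcal W_{t_0}\le\epsilon_0\mathcal W(x)+C$ with some $\epsilon_0<1$. By the lower bound just proved, the block transition kernel killed at regeneration contracts $\mathcal W+C_2$ by a factor smaller than one, provided $C_2$ is large. This gives c). $\square$

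### 2.3 Differentiating with the spike times held fixed

The laws of $V$ for different $\sigma$ are singular, so we pass to other variables. Under $P^0$ the durations $D_i$ are independent, with densities

$$
l_\sigma(d_i,t)=d_i\,(2\pi\sigma^2t^3)^{-1/2}\exp\big(-d_i^2/(2\sigma^2t)\big).
$$

Brownian motion conditioned on its first passage time to $0$ is a three-dimensional Bessel bridge to $0$; see [IK] for this classical fact. Thus, given the durations, the distance from the target during phase $i$ can be written as

$$
\big|\,d_i(1-s/D_i)\,\mathbf e+\sigma\,\mathbf b_i(s)\,\big|,\qquad0\le s\le D_i. \tag{6}
$$

Here $\mathbf e$ is a unit vector in $\mathbb R^3$, and the $\mathbf b_i$ are independent standard Brownian bridges of lengths $D_i$.

Let $\mathsf m$ be the law under $\sigma_0$ of the *latent variables*: the starting state, the $D_i$ and the $\mathbf b_i$. For every $\sigma$, formula (6) builds a path $V^\sigma$ from them. Almost surely the bridges avoid the line $\mathbb R\mathbf e$ at interior times. Therefore *the spike times of $V^\sigma$ do not depend on $\sigma$*. Moreover $\sigma\mapsto V^\sigma$ is continuously differentiable in $C[0,t]$, and

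$$
|\partial_\sigma V^\sigma_s|\le|\mathbf b_i|\le C(1+|V^\sigma_s|+|V_0|).
$$

Under the probability density

$$
\varrho_{t,\theta}=\Lambda_t(V^\sigma)\prod_{i\le I_t}\frac{l_\sigma(d_i,D_i)}{l_{\sigma_0}(d_i,D_i)}
$$

with respect to $\mathsf m$, the first $I_t$ phases of $V^\sigma$ have the law $\Lambda_t\cdot P^0$. The event $\{\ell\ge k\}$ corresponds to the density $\tilde\varrho_{k,\theta}=\varrho_{kt_0,\theta}\prod_{i<k}(1-r_i)$.

Call a function $\Psi_\theta$ of the first $I_t$ phases *$t$-regular* if the following two conditions hold almost surely:

- It is locally Lipschitz in $\theta\in\mathcal U$ and differentiable at $\theta_0$.
- Its absolute value and its local Lipschitz constant at $\theta$ are at most $CM_t^C$, where $M_t$ is computed from $V^\sigma$.

The variables $V_s^\sigma$ and $\xi_s$, $s\le t$, are $t$-regular. Indeed, the variational equation for $u_j$ has damping $\lambda_j>0$, so $|\partial_\sigma u_j|\le\int|\partial_vG_j|\,|\partial_\sigma V^\sigma|\,ds$, and $Z$ follows by integration. By (4), $\log\varrho_{t,\theta}$ is $t$-regular.

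Finally, $\sqrt{r_k}$ and $\log(1-r_k)$ are $kt_0$-regular. Only the differentiability of $\|f^\perp\|$ needs comment. A Lipschitz function on a separable Banach space is Gâteaux differentiable, and hence Hadamard differentiable, almost everywhere for every nondegenerate Gaussian measure [Ph]. We apply this on $\{c=0\}\subset C_0$ to the law of $f^\perp$. All these regularity constants are independent of $t$ and $k$.

**Lemma 3.** Start from $\nu$, and let $\Psi_{k,\theta}$ be $kt_0$-regular with constants independent of $k$. Then $\theta\mapsto(\tilde\varrho_{k,\theta}^{1/2}\Psi_{k,\theta})_{k\ge1}$ is differentiable at $\theta_0$ in $L^2(\mathsf m\otimes\text{counting measure})$. Its derivative is the pointwise one.

**Proof.** Lemma 2, Proposition 1 c) and the Cauchy-Schwarz inequality give, for every $p$,

$$
\sup_{\theta\in\mathcal U}\int M_{kt_0}^p\,\tilde\varrho_{k,\theta}\,d\mathsf m\le Ce^{-k/C}. \tag{7}
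$$

Put $H_\theta=(M^p_{kt_0}\tilde\varrho_{k,\theta})_k$. This family is pointwise continuous in $\theta$, and $\varrho_{t,\theta}$ is $L^1$-continuous by Scheffé's lemma. Truncating $M$ and $k$ by means of (7), we see that $H_\theta$ is $L^1$-continuous.

For suitable $p$, the squared difference quotient between $\theta_0$ and $\theta_0+h$ is at most $C\int_0^1H_{\theta_0+sh}\,ds$. This bound converges in $L^1$ as $h\to0$. Generalized dominated convergence finishes the proof. $\square$

The law of $\xi$ at a typical spike is

$$
\pi_\theta(g)=\frac{E_{\nu,\theta}\sum_{j\ge1:\,T_j\le\ell t_0}g(\xi_{T_j})}{E_{\nu,\theta}\,\#\{j\ge1:T_j\le\ell t_0\}} .
$$

We shall use the following fact from [LY1]. Differentiability in quadratic mean (DQM) passes to images under a measurable map which does not depend on the parameter. The new score is the conditional expectation of the old one.

**Proposition 2.**

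a) The family $q_\theta$ is DQM at $\theta_0$, and each $q_{x,\theta}$ is continuous in total variation. Under $q_\theta$, the number of spikes in a word has moments bounded on $\mathcal U$.

b) All moments of $\pi_{\theta_0}$ are finite. Let $g_\theta(\xi)$ be $C^1$ in $(\theta,\xi)$, with $|g|+|\nabla g|\le C(1+|z|)^C$. Then at $\theta_0$

$$
\nabla_\theta[\pi_\theta(g_\theta)]=\pi_{\theta_0}(\nabla_\theta g)+\dot\pi(g_{\theta_0}). \tag{8}
$$

Here $\dot\pi$ is linear, and $|\dot\pi(g)|\le C_p\sup_\xi(1+|z|)^{-p}(|g|+|\nabla_\xi g|)$ for every $p$.

**Proof.** The pair formed by $\ell$ and the latent variables has density $(\tilde\varrho_{k,\theta}r_k)_k$. The first word is a function of this pair which does not involve $\theta$. So Lemma 3 with $\Psi_k=\sqrt{r_k}$ gives DQM. From a fixed state $x$ the same density is pointwise continuous in $\theta$, and Scheffé's lemma applies. All moment assertions follow from (7).

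For b), let $\Psi_k$ be the sum of $g_\theta(\xi_{T_j})$ over the spikes in block $k$. The numerator of $\pi_\theta(g_\theta)$ is the inner product of $\tilde\varrho^{1/2}$ and $\tilde\varrho^{1/2}\Psi$. By Lemma 3 it may be differentiated under the integral. The same holds for the denominator, which is at least $1$. The chain rule and (7) give (8). $\square$

## 3 The spike train experiment

Let $Q_{x,\theta}$ be the law of $(T_j)_{j\ge1}$ under $P_{x,\theta}$, and let $\mathcal F_n$ be generated by the spikes in $[0,n]$. All these laws are equivalent on $\mathcal F_n$. Write $\mathcal L_n^{\theta'/\theta}$ for the likelihood ratio of $Q_{x,\theta'}$ to $Q_{x,\theta}$ on $\mathcal F_n$.

For fixed $\theta$, Proposition 1 shows that the laws of the entire word sequence from different starting states, or from $\nu$, are equivalent. Hence so are the $Q_{x,\theta}$.

### 3.1 Local asymptotic normality

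**Theorem 1.** For every $\theta_0\in(0,\infty)^3$ there are a nonnegative definite matrix $J=J(\theta_0)$ and $\mathcal F_n$-measurable vectors $\Delta_n$ with the following property. For every state $x$ and every bounded sequence $(h_n)$ in $\mathbb R^3$,

$$
\log\mathcal L_n^{(\theta_0+h_n/\sqrt n)/\theta_0}=h_n^\top\Delta_n-\tfrac12h_n^\top Jh_n+o_{Q_{x,\theta_0}}(1),
$$

and $\Delta_n$ converges in law to $\mathcal N(0,J)$ under $Q_{x,\theta_0}$. The same holds with starting law $\nu$.

**Proof.** In steps 1)–4) we work under $P=P_{\nu,\theta_0}$, put $R_0=1$, and write $\|\cdot\|$ for the $L^2$ norm. Let $\dot q$ be the score of a word. Let $\Sigma_k$ be the sum of the scores of the words completed by block $k$, and put

$$
\mathcal Y_k=\sigma(\eta_1,\dots,\eta_k),\qquad\widehat\Sigma_k=E[\Sigma_k\mid\mathcal Y_k].
$$

At most $k$ words are completed by block $k$. Their scores are i.i.d., centred and square integrable. By truncation and Doob's inequality,

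$$
\big\|\max_{j\le k}|\dot q(w_j)|\big\|=o(\sqrt k),\qquad\Big(k^{-1}\max_{i\le k}|\Sigma_i|^2\Big)_k\ \text{ is uniformly integrable.} \tag{9}
$$

Given $\mathcal Y_k$, the probability of a set of regeneration times is proportional to a product. It has one word density for each completed word and one factor for the unfinished word. So the conditional law of $R=(R_0,\dots,R_k)$ factorizes at every regeneration.

1) Let $R'$ be a conditionally independent copy of $R$ given $\mathcal Y_k$. Let $\zeta$ be the last index $i\le k$ with $R_i=R_i'=1$. We show that $k-\zeta$ is tight.

For a string $\eta$ of length $d$ whose last letter is in $\mathcal E$, put

$$
\delta(\eta)=\min_{i:\,\eta_i\in\mathcal E}P\big(R_i=1\mid(\eta_1,\dots,\eta_d)=\eta,\ R_d=1\big).
$$

This is positive by Proposition 1 b).

Take $j_0$ adjacent windows of $3l$ blocks each, ending at $k$. Call $R$ *good* in a window if three conditions hold:

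- It has regenerations in the first and in the last third.
- The middle third contains a letter from $\mathcal E$.
- The string between its first and last regeneration in the window has $\delta\ge\epsilon$.

Wherever the window lies, the probability that $R$ is not good is at most

$$
3\sum_{i\ge l}P(\ell>i)+3l\sum_{d\le3l}P\big(R_d=1,\ \delta(\eta_1,\dots,\eta_d)<\epsilon\big).
$$

Given $\epsilon'>0$, choose first $l$ and then $\epsilon$ to make this smaller than $\epsilon'$. By Markov's inequality, with probability at least $1-4\epsilon'$ both copies are good in at least half of the windows.

Now condition on $\mathcal Y_k$ and on the first and last regeneration of each copy in each window. This determines where the copies are good. The configurations in between are independent over windows and copies. If both copies are good in a window, then both regenerate at the first $\mathcal E$-letter of its middle third with probability at least $\epsilon^2$. Therefore, for all $k$,

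$$
P(k-\zeta>3lj_0)\le4\epsilon'+(1-\epsilon^2)^{j_0/2},
$$

which proves tightness.

2) Let $k^-$ be the last regeneration of $R$ up to $k$, and let $\Sigma'$ be computed from $R'$. Given $\mathcal Y_k$, $\zeta$, and both copies from $\zeta$ onwards, the two initial parts have the same law. Hence $E[\Sigma_\zeta-\Sigma'_\zeta\mid\mathcal Y_k,k^-]=0$. Also $E[\Sigma_k'\mid\mathcal Y_k,k^-]=\widehat\Sigma_k$. It follows that

$$
\big\|E[\Sigma_k\mid\mathcal Y_k,k^-]-\widehat\Sigma_k\big\|\le2\,\|\Sigma_k-\Sigma_\zeta\|=o(\sqrt k). \tag{10}
$$

For the last equality, use the first part of (9) on $\{k-\zeta\le C\}$. On the complement use step 1) and the second part of (9).

3) Fix $K$, and let $K^+$ be the first regeneration after block $K$. Call $(\eta_1,\dots,\eta_{K^+})$, with the inner word boundaries erased, the first *sentence*. Repeating this cuts the letters into i.i.d. sentences.

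A sentence is a function of $K+1$ words, so its law is DQM. By optional stopping, its score is $s_K=E[\Sigma_{K^+}\mid\text{sentence}]$.

The sentence is determined by $\mathcal Y_K$, $K^-$ and the words after $K^-$. The conditional expectation of $\Sigma_K$ given all of these is $E[\Sigma_K\mid\mathcal Y_K,K^-]$. Moreover $\Sigma_{K^+}-\Sigma_K$ is the score of a single word, and $\widehat\Sigma_K$ is a function of the sentence. So (9) and (10) give $\|s_K-\widehat\Sigma_K\|=o(\sqrt K)$. Since $EK^+/K\to1$, the matrices

$$
J_K=\frac{E\,s_Ks_K^\top}{EK^+},\qquad\widehat J_K=\frac{E\,\widehat\Sigma_K\widehat\Sigma_K^\top}K
$$

are bounded and satisfy $J_K-\widehat J_K\to0$.

4) Let $\Sigma_N^K$ be the sum of the scores of the sentences up to and including the first one which ends after block $N$. By Wald's identity and the renewal theorem, its covariance divided by $N$ tends to $J_K$.

This sum is the conditional expectation, given all sentences, of $\Sigma_N$ plus at most $K+1$ further word scores. Thus $\|E[\Sigma_N^K\mid\mathcal Y_N]-\widehat\Sigma_N\|=o(\sqrt N)$ by (9). By orthogonality, for fixed $K$ and $h$,

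$$
N^{-1}\big\|h^\top(\Sigma_N^K-\widehat\Sigma_N)\big\|^2=h^\top(J_K-\widehat J_N)h+o(1).
$$

The left side is nonnegative, so step 3) gives $\limsup_Nh^\top\widehat J_Nh\le\liminf_Kh^\top\widehat J_Kh$. Hence $\widehat J_N$ and $J_K$ have a common limit $J_\infty$, and

$$
\lim_{K\to\infty}\limsup_{N\to\infty}N^{-1/2}\big\|\Sigma_N^K-\widehat\Sigma_N\big\|=0. \tag{11}
$$

5) Put $N=\lfloor n/t_0\rfloor$, $\Delta_n=n^{-1/2}\widehat\Sigma_N$ and $J=J_\infty/t_0$. Now start from $x$, or from $\nu$. Passing to subsequences, we may assume $h_n\to h$.

Let $\mathcal L_n^K$ be the likelihood ratio of the sentences used in $\Sigma_N^K$. These sentences determine the spikes in $[0,n]$. The first one contributes $o_P(1)$ to $\log\mathcal L_n^K$, by continuity in total variation. To the others we apply the usual expansion for i.i.d. DQM observations ([vV], Theorem 7.2). By Kolmogorov's inequality, that expansion holds uniformly in the number of terms up to $N+1$. With Anscombe's theorem we obtain

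$$
\log\mathcal L_n^K=n^{-1/2}h^\top\Sigma_N^K-\frac1{2t_0}h^\top J_Kh+o_P(1),\qquad n^{-1/2}\Sigma^K_N\to\mathcal N(0,J_K/t_0).
$$

By equivalence of the laws of the word sequence, (11) remains true in $P_{x,\theta_0}$-probability. Let $K=K_n$ tend to infinity slowly enough. Then $\Delta_n\to\mathcal N(0,J)$ in law, and $\mathcal L_n^{K_n}-\mathcal L_n^*\to0$ in probability, where $\mathcal L_n^*=\exp(h^\top\Delta_n-\frac12h^\top Jh)$.

The variables $\mathcal L_n^{K_n}$ and their limit law have mean one, so they are uniformly integrable. Hence

$$
\lim_{C\to\infty}\limsup_{n\to\infty}E\big|\mathcal L_n^{K_n}-\mathcal L_n^*\wedge C\big|=0 .
$$

The likelihood ratio of the spike train is $E[\mathcal L_n^{K_n}\mid\mathcal F_n]$, and $\mathcal L_n^*$ is $\mathcal F_n$-measurable. Their difference therefore tends to $0$ in probability. $\square$

### 3.2 Short interspike intervals

For $k\ge1$, $y\in(0,\infty)^k$ and $t>0$ define

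$$
\Gamma_j=\exp\Big(-\sum_{i=1}^ky_i\,(T_{j+i}-T_{j+i-1})\Big)\,1_{\{T_{j+k}-T_j\le t\}} .
$$

Let $g_\theta(\xi)$ be the expectation of $\Gamma_0$ when the system starts at a spike, that is, at $(v_1,\xi)$ with target $v_0$.

The operator $\mathsf A(v)=\mathsf V(v)-U(v,\cdot)$ acts on polynomials in $\xi$. Let $\psi_\mp(v)$ be the operator-valued formal power series in $1/\mu$ which solve

$$
\tfrac12\psi_\mp''\mp\mu\,\psi_\mp'+\sigma^{-2}\mathsf A(v)\,\psi_\mp=0,\qquad\psi_-(v_0)=\psi_+(v_1)=\mathrm{id}. \tag{12}
$$

Their leading coefficients are $\mathrm{id}$. The others follow by successive integration from $\pm\psi_{i+1}'=\frac12\psi_i''+\sigma^{-2}\mathsf A\psi_i$. Define differential operators $\mathsf K_i$ by

$$
\sum_{i\ge0}\mu^{-i}\,\mathsf K_i=\psi_-(v_1)\,\psi_+(v_0).
$$

**Lemma 4.** Fix $k$. The following holds for $\theta\in\mathcal U$ and all sufficiently small $t$.

a) For every $y$, the function $g$ satisfies the assumptions of Proposition 2 b).

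b) Let $a\in[1,2]^k$, $\mu_i=\mu/a_i$ and $y_i=\sigma^2\mu_i^2/2$. For every $N$, as $\mu\to\infty$,

$$
e^{2L\sum\mu_i}\,g_\theta(\xi)=\sum_{i_1+\dots+i_k<N}\ \prod_{j=1}^k\Big(\frac{a_j}\mu\Big)^{i_j}\,(\mathsf K_{i_1}\cdots\mathsf K_{i_k}1)(\xi)+O\big(\mu^{-N}(1+|z|)^C\big).
$$

This relation may be differentiated once in $(\vartheta,\tau,\xi)$.

c) Let $k=1$. Differentiate $g$ in $\sigma$ at fixed $y$, and then put $y=\sigma^2\mu^2/2$. For large $\mu$ we have $e^{2L\mu}\partial_\sigma g\ge-C(1+|z|)^C$. For every $\xi$, this quantity tends to $+\infty$ with $\mu$.

**Proof.** Put $T=T_k$. Then $g=E^0[\Gamma_0\Lambda_T]$.

1) Since $V_T=V_0$, formula (4) gives

$$
\Lambda_T=\exp\Big(-\int_0^TU\,ds\Big)\le\exp\Big(\sigma^{-2}\int_0^T(b-\tau Z_0)\,dV\Big).
$$

The integrand $b-\tau Z_0$ does not depend on $Z_0$. On $[0,1]$ it is bounded by $C(1+\sup|V|)$. By the Cauchy-Schwarz inequality and the exponential supermartingale,

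$$
E^0[\Lambda_T^p;\,T\le t]\le\Big(E^0\exp\big(Cp^2t\,(1+\textstyle\sup_{s\le t}|V_s|)^2\big)\Big)^{1/2}. \tag{13}
$$

For any given $p$ this is finite when $t$ is small, uniformly in $\xi$.

In the latent variables, $\Gamma_0$ does not depend on $(\theta,\xi)$. The density of the first $2k$ phases is $C^1$ in $(\theta,\xi)$, and its logarithmic gradient is at most $CM_T^C$. By (13), $E^0[\Lambda_TM_T^p;T\le t]\le C(1+|z|)^p$ for every $p$. The domination argument of Lemma 3 now gives a).

2) Let $\widetilde P$ give $V$ the drift $\sigma^2\mu_i$ towards its target during the $i$-th interspike interval. For functionals $\Psi\ge0$ of the path up to $T$,

$$
E^0\big[e^{-\sum y_i(T_i-T_{i-1})}\,\Psi\big]=e^{-2L\sum\mu_i}\,\widetilde E\,\Psi. \tag{14}
$$

Let $\Omega_1$ be the event that $V$ leaves the strip $[v_0-1,v_1+1]$ before $T$. Then $\widetilde P(\Omega_1)\le2ke^{-\mu}$. Also $\widetilde E\,T^p=O(\mu^{-p})$ for every $p$.

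Applying (14) with $py_i$ in place of $y_i$, we get

$$
\|\Gamma_01_{\Omega_1}\|_{L^p(P^0)}\le C\exp\Big(-\big(2L\textstyle\sum\mu_i+\mu\big)/\sqrt p\Big)\le C\exp\Big(-2L\textstyle\sum\mu_i-\mu/2\Big),
$$

provided $p>1$ is close enough to $1$, depending on $k$ and $L$. By Hölder's inequality and (13), the event $\Omega_1$ contributes $O(e^{-\mu/2}(1+|z|)^C)$ to the left side in b). The same holds when a power of $M_T$ is inserted, and hence for the derivatives.

3) Truncate the series (12) after the order $N$. Define a function $\Psi(v,\xi)$ in each of the $2k$ phases, working backwards from the terminal value $1$. In each phase, $\Psi$ is the truncated $\psi_\mp(v)$, with the appropriate $\mu_i$, applied to the initial value of $\Psi$ in the next phase. We use $\psi_-$ when the target is $v_0$. In the first phase, $\Psi(v_1,\xi)$ equals the sum in b) up to the stated error.

Consider the continuous process $e^{-\int_0^sU}\,\Psi(V_s,\xi_s)$. Stop it at $T$, at $t$, or on leaving the strip, whichever comes first. In the strip $U$ is bounded below, being quadratic in $z$ with leading coefficient $\tau^2/(2\sigma^2)$. Also $|Z_s|\le|z|+C$ there. So the stopped process is $O((1+|z|)^C)$. By Itô's formula and (12), its drift under $\widetilde P$ is $O(\mu^{-N}(1+|z|)^C)$.

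The process is stopped before $T$ with probability $O(\mu^{-N})$. Otherwise it ends at $\Lambda_T$. Taking expectations and using step 2) proves the expansion.

Neither $\widetilde P$ nor the stopping time depends on $(\vartheta,\tau,\xi)$. The error terms are expectations of functionals which are smooth in these variables, path by path, and whose derivatives obey the same bounds. This proves b).

4) For $k=1$, differentiation in the latent variables gives

$$
\partial_\sigma g=E^0\Big[\Gamma_0\Lambda_T\Big(\frac{L^2}{\sigma^3}\Big(\frac1{D_1}+\frac1{D_2}\Big)-\frac2\sigma+\partial_\sigma\log\Lambda_T\Big)\Big].
$$

On $\{T\le t\}\setminus\Omega_1$ we have $\Lambda_T\le C$ and $|\partial_\sigma\log\Lambda_T|\le C(1+|z|)^C$. By (14) and step 2), the last two terms contribute $O(e^{-2L\mu}(1+|z|)^C)$.

The first term is positive. For any $t'\le t$ it is at least $L^2/(\sigma^3t')$ on $\{T\le t'\}$. By b), $e^{2L\mu}E^0[\Gamma_0\Lambda_T;T\le t']\to1$. Letting $t'\downarrow0$ proves c). $\square$

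### 3.3 Identifiability and the information matrix

Put

$$
\kappa=\vartheta-\vartheta^*,\qquad\omega=\frac{\tau^2}{2\sigma^2}.
$$

**Proposition 3.** There are noncommutative polynomials $\mathcal P_1,\mathcal P_2$ and a constant $c_*>0$ such that

$$
\mathcal P_1(\mathsf K_1,\mathsf K_2,\mathsf K_3)=24\,c_*\,\omega^2\kappa^2\cdot\mathrm{id},\qquad\mathcal P_2(\mathsf K_1,\mathsf K_2,\mathsf K_3)=1152\,c_*^3\,\omega^4\kappa^2\cdot\mathrm{id}.
$$

The constant $c_*$ and the degrees of the polynomials do not depend on $\theta$. Their coefficients depend on $\theta$ only through $\sigma$.

**Proof.** 1) Let $\mathfrak g$ consist of the operators

$$
p_1(u)\,\partial_z+p_2(u)\,z+p_3(u)+\sum_jk_j(u_j)\,\partial_{u_j},
$$

where $p_1,p_2,p_3$ are polynomials of degrees at most $4,4,8$ and the $k_j$ are affine. Both $\mathfrak g$ and $\mathfrak h=\mathfrak g+\mathbb Rz^2$ are finite-dimensional Lie algebras, and $[\mathfrak h,\mathfrak g]\subset\mathfrak g$. From the definition of $U$ we have $\mathsf A(v)\in-\omega z^2+\mathfrak g$.

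Write $\psi_-'=\mathsf R\psi_-$. Then (12) becomes $\mu\mathsf R=\sigma^{-2}\mathsf A+\frac12(\mathsf R'+\mathsf R^2)$, so that

$$
\mathsf R=\frac{\mathsf A}{\sigma^2\mu}+\frac{\mathsf A'}{2\sigma^2\mu^2}+\frac1{\mu^3}\Big(\frac{\mathsf A''}{4\sigma^2}+\frac{\mathsf A^2}{2\sigma^4}\Big)+\dots
$$

For $\psi_+$, the sign of $\mu$ and the direction of integration are both reversed.

By Magnus' expansion [Ma], the logarithm of an ordered exponential is the integral of its generator plus integrals of iterated commutators. Up to order $\mu^{-3}$, these commutators involve only $\mathsf A$ and $\mathsf A'$, and so lie in $\mathfrak h$. Hence the coefficients of $\mu^{-1}$ and $\mu^{-3}$ in $\log\sum\mu^{-i}\mathsf K_i$ are

$$
\mathsf C_1=2L\sigma^{-2}\,\bar{\mathsf A},\qquad\mathsf C_3\in L\sigma^{-4}\,\overline{\mathsf A^2}+\mathfrak h .
$$

Both are universal polynomials in $\mathsf K_1,\mathsf K_2,\mathsf K_3$. It therefore suffices to obtain the two constants from $\bar{\mathsf A}$ and

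$$
\mathsf H:=\sigma^4L^{-1}\mathsf C_3-\bar{\mathsf A}^2\ \in\ \overline{(\mathsf A-\bar{\mathsf A})^2}+\mathfrak h .
$$

2) We bring $\bar{\mathsf A}$ into a normal form. Let $\mathsf E=\sum_j\bar\lambda_j(u_j-u_j^*)\,\partial_{u_j}$. Then

$$
\bar{\mathsf A}=-\mathsf E+(\vartheta-F(\bar v,u))\,\partial_z-\bar U .
$$

Since all $\bar\lambda_j>0$, the operator $\mathsf E$ is invertible on the polynomials of bounded degree which vanish at $u^*$. Choose $\phi$ with $\mathsf E\phi=F(\bar v,u)-\vartheta^*$.

Conjugation by the substitution $z\mapsto z+\phi(u)$ replaces $z$ by $z+\phi$ and $\partial_{u_j}$ by $\partial_{u_j}-(\partial_j\phi)\,\partial_z$. It turns the coefficient of $\partial_z$ in $\bar{\mathsf A}$ into $\kappa$.

A further conjugation, by multiplication with $e^{\phi_1(u)z+\phi_0(u)}$, adds $(\mathsf E\phi_1)z+\mathsf E\phi_0-\kappa\phi_1$ to $\bar{\mathsf A}$. Suitable polynomials $\phi_1$ and $\phi_0$, of degrees at most $4$ and $8$, thus yield

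$$
\bar{\mathsf A}=-\mathsf E+\kappa\,\partial_z-\omega z^2+\omega_1z+\omega_0
$$

with constants $\omega_0,\omega_1$. These conjugations preserve $\mathfrak g$, $\mathfrak h$ and the identities we want to prove. From now on we work with the conjugated operators.

The coefficient of $\partial_z$ in $\mathsf A(v)-\bar{\mathsf A}\in\mathfrak g$, evaluated at $u=u^*$, is now

$$
p(v)=-F_1(u^*)(v-\bar v)-\sum_j\partial_j\phi(u^*)\,G_j(v,u^*).
$$

It does not depend on $\theta$. By Lemma 1 c), $c_*:=\overline{p^2}$ is positive.

3) Let $\mathcal S$ be the span of all products of two elements of $\mathfrak g$. This space is finite-dimensional, does not depend on $\theta$, contains $\mathsf H$, and is invariant under $\mathrm{ad}\,\mathfrak h$. Its elements have the form $\sum_{i+j\le2}\mathsf M_{ij}\,z^i\partial_z^j$. The $\mathsf M_{ij}$ act on $u$ only, and for $i+j=2$ they are multiplications by polynomials.

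We have $\mathrm{ad}\,\bar{\mathsf A}=-\mathrm{ad}\,\mathsf E+\mathsf N$, where $\mathsf N=\mathrm{ad}(\kappa\partial_z-\omega z^2+\omega_1z)$. The two summands commute. The derivation $\mathsf N$ annihilates the $\mathsf M_{ij}$, and

$$
\mathsf N\partial_z=2\omega z-\omega_1,\qquad\mathsf Nz=\kappa .
$$

So $\mathsf N^5=0$ on $\mathcal S$.

The monomials in $u-u^*$ and $\partial_u$ are eigenvectors of $\mathrm{ad}\,\mathsf E$. Hence $\mathrm{ad}\,\mathsf E$ is diagonalizable on $\mathcal S$, with eigenvalues independent of $\theta$. Choose a polynomial $\Pi$ such that $\Pi-1$ has a zero of order $5$ at $0$, and $\Pi$ has a zero of order $5$ at every nonzero eigenvalue of $-\mathrm{ad}\,\mathsf E$. Then $\Pi(\mathrm{ad}\,\bar{\mathsf A})$ is the spectral projection of $\mathcal S$ onto the kernel of $\mathrm{ad}\,\mathsf E$.

This projection acts on each $\mathsf M_{ij}$ separately, and it replaces a polynomial in $u$ by its value at $u^*$. Consequently

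$$
\mathsf H_0:=\Pi(\mathrm{ad}\,\bar{\mathsf A})\,\mathsf H=c_*\,\partial_z^2+c'z\,\partial_z+c''z^2+\mathsf M'\partial_z+\mathsf M''z+\mathsf M''',
$$

with constants $c',c''$ and operators $\mathsf M',\mathsf M'',\mathsf M'''$ in $u$.

4) On the kernel of $\mathrm{ad}\,\mathsf E$ we have $\mathrm{ad}\,\bar{\mathsf A}=\mathsf N$. By Leibniz' rule, $\mathsf N^3\partial_z^2=6(2\omega z-\omega_1)(2\omega\kappa)$, and $\mathsf N^3(z\partial_z)$ is a constant. The other terms of $\mathsf H_0$ are annihilated by $\mathsf N^3$. Thus

$$
\mathsf H_1:=(\mathrm{ad}\,\bar{\mathsf A})^3\,\mathsf H_0=24\,c_*\omega^2\kappa\,z+\text{const}.
$$

It follows that

$$
[\bar{\mathsf A},\mathsf H_1]=24\,c_*\omega^2\kappa^2,\qquad[[\mathsf H_0,\mathsf H_1],\mathsf H_1]=2c_*\,(24\,c_*\omega^2\kappa)^2 .\qquad\square
$$

Let $k_0$ bound the degrees of $\mathcal P_1$ and $\mathcal P_2$. For $k\le k_0$ put $\gamma_{y,t}(\theta)=\pi_\theta(g_\theta)$.

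By the strong Markov property, the numerator of $\gamma_{y,t}$ is the expectation of the sum of the $\Gamma_j$ over the spikes of the first word. Every word contains a spike, so this sum is a function of the first $k_0+1$ words. Thus $\gamma_{y,t}(\theta)$ is the almost sure limit of the averages of the $\Gamma_j$, from any starting state. In particular it does not depend on the splitting, and it is defined on all of $(0,\infty)^3$.

In a DQM model, the expectation of a statistic with locally bounded second moment is differentiable, and its gradient is the covariance with the score. By Proposition 2 a), $\gamma_{y,t}$ is therefore differentiable in $\theta$, and both $\gamma_{y,t}$ and $\nabla\gamma_{y,t}$ are continuous in $y$.

Enumerate the rational pairs $(y,t)$ with $k\le k_0$. Give the $i$-th one the weight $2^{-i}$, and collect the weighted $\gamma_{y,t}(\theta)$ in a vector $\gamma(\theta)\in\ell^2$. Its empirical version $\hat\gamma_n$ is built in the same way from $N_n^{-1}\sum_{1\le j\le N_n-k}\Gamma_j$. Here $N_n$ is the number of spikes up to time $n$, and $0/0=0$.

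**Lemma 5.** The variables $\sqrt n\,|\hat\gamma_n-\gamma(\theta)|$ are tight under every $Q_{x,\theta}$. With starting law $\nu$ they are tight uniformly in $\theta\in\mathcal U$.

**Proof.** Start from $\nu$, and sum the weighted differences $\Gamma_j-\gamma_{y,t}(\theta)$ over the spikes of each word. This gives a centred, stationary, $k_0$-dependent sequence in $\ell^2$, with second moments bounded on $\mathcal U$. Split it into $k_0+1$ i.i.d. subsequences. By Doob's inequality, the largest of its first $n$ partial sums is $O(\sqrt n)$ in $L^2$.

The same bound holds for the largest number of spikes in one of the first $n+1$ words, which controls the boundary terms. By Chebyshev's inequality for the word lengths, $N_n\ge n/C$ with probability tending to one, uniformly on $\mathcal U$. This proves the second assertion. Starting from $x$ changes only the first word. $\square$

**Theorem 2.**

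a) The map $\gamma$ is injective on $\Theta$. Hence distinct points of $\Theta$ give mutually singular laws of the spike train, whatever the starting states.

b) Let $\theta_0\in(0,\infty)^3$ with $\vartheta_0\ne\vartheta^*$. Then the gradients at $\theta_0$ of the coordinates of $\gamma$ span $\mathbb R^3$, and $J(\theta_0)$ is invertible.

**Proof.** 1) Take $t$ small and rational, and integrate Lemma 4 b) against $\pi_\theta$. For $k=1$ we get

$$
\log\gamma_{y,t}(\theta)\sim-2L\sqrt{2y}/\sigma\qquad(y\to\infty),
$$

so $\gamma(\theta)$ determines $\sigma$.

Given $\sigma$, the coefficient of each power of $1/\mu$ in the expansion is a polynomial in $a\in[1,2]^k$. Hence $\gamma(\theta)$ determines all the numbers

$$
\pi_\theta(\mathsf K_{i_1}\cdots\mathsf K_{i_k}1),\qquad k\le k_0. \tag{15}
$$

By Proposition 3, $\omega^2\kappa^2$ and $\omega^4\kappa^2$ are linear combinations of these numbers, with coefficients depending only on $\sigma$. On $\Theta$ we have $\kappa<0$, so these two quantities determine $\omega$ and $\kappa$. This proves a).

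2) Suppose that $h\in\mathbb R^3$ is orthogonal to all the gradients at $\theta_0$. By continuity, $h^\top\nabla\gamma_{y,t}=0$ for all real $y$ as well.

Take $k=1$. By (8) and Lemma 4 b), the first two components of $e^{2L\mu}\nabla\gamma_{y,t}$ stay bounded as $\mu\to\infty$. By Lemma 4 c) and Fatou's lemma, the third component tends to infinity. So $h_3=0$.

By (8) and Lemma 4 b), the integrated expansion may now be differentiated in direction $h$. All the numbers (15) thus have derivative zero in this direction. So do $\omega^2\kappa^2$ and $\omega^4\kappa^2$. Their Jacobian with respect to $(\vartheta,\tau)$ is invertible when $\kappa\ne0$. Hence $h=0$.

3) Suppose that $h^\top Jh=0$. Start from $\nu$, and put $\theta_n=\theta_0+sh/\sqrt n$ for a fixed $s>0$. By Theorem 1 the likelihood ratio of $\theta_n$ to $\theta_0$ tends to $1$ in probability. So the total variation distance of the two laws on $\mathcal F_n$ tends to $0$.

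By Lemma 5 there is a constant $C$, independent of $s$, such that $\sqrt n\,|\hat\gamma_n-\gamma(\theta)|\le C$ has probability at least $3/4$ under each $\theta\in\mathcal U$. For large $n$, the two events belonging to $\theta_0$ and $\theta_n$ must intersect. This gives $\sqrt n\,|\gamma(\theta_n)-\gamma(\theta_0)|\le2C$.

Thus every coordinate of $\gamma$ has a derivative in direction $h$ of size at most $2C/s$. Since $s$ is arbitrary, step 2) gives $h=0$. $\square$

### 3.4 Efficient estimators

**Theorem 3.** There are $\mathcal F_n$-measurable estimators $\hat\theta_n$, defined without reference to the starting state, such that

$$
\sqrt n\,(\hat\theta_n-\theta_0)=J(\theta_0)^{-1}\Delta_n+o_{Q_{x,\theta_0}}(1)
$$

for every $\theta_0\in\Theta$ and every state $x$.

**Proof.** 1) We first construct a preliminary estimator. Exhaust $\Theta$ by increasing compact sets $\Theta_i$. Let $\hat\imath$ be the first index with $\mathrm{dist}(\hat\gamma_n,\gamma(\Theta_i))\le n^{-1/4}$, and put $\hat\imath=1$ if there is none. Let $\tilde\theta_n$ be a measurable minimizer of $|\hat\gamma_n-\gamma(\cdot)|$ on $\Theta_{\hat\imath}$.

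The map $\gamma$ is continuous and injective on $\Theta$. By Lemma 5, with probability tending to one, $\hat\imath$ is the first index $i$ with $\theta_0\in\Theta_i$. On this compact set, Theorem 2 gives $|\theta-\theta_0|\le C\,|\gamma(\theta)-\gamma(\theta_0)|$. So $\sqrt n\,(\tilde\theta_n-\theta_0)$ is tight.

2) We now apply Le Cam's one-step construction [LY2]. Round $\tilde\theta_n$ to a nearest point $\theta_n^\circ$ of $n^{-1/2}\mathbb Z^3$. Fix an arbitrary state $x^\circ$. Let $\ell_n(h)$ be the log-likelihood of the observed spikes at $\theta_n^\circ+h/\sqrt n$, computed as if the system had started at $x^\circ$. With the unit vectors $\mathbf e_i$ of $\mathbb R^3$, put

$$
\tilde J_{ij}=\ell_n(\mathbf e_i)+\ell_n(\mathbf e_j)-\ell_n(\mathbf e_i+\mathbf e_j)-\ell_n(0),\qquad\tilde\Delta_i=\ell_n(\mathbf e_i)-\ell_n(0)+\tfrac12\tilde J_{ii},
$$

$$
\hat\theta_n=\theta_n^\circ+n^{-1/2}\,\tilde J^{-1}\tilde\Delta .
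$$

Put $\hat\theta_n=\tilde\theta_n$ if these expressions are undefined.

The expansion of Theorem 1 for the start $x^\circ$ also holds in $Q_{x,\theta_0}$-probability, since $Q_{x,\theta_0}$ and $Q_{x^\circ,\theta_0}$ are equivalent. The vector $h_n^\circ=\sqrt n\,(\theta_n^\circ-\theta_0)$ is tight, and it has a bounded number of possible values in each ball. It may therefore be substituted into the expansion. This gives

$$
\tilde J=J+o_P(1),\qquad\tilde\Delta=\Delta_n-Jh_n^\circ+o_P(1).
$$

Since $J$ is invertible by Theorem 2, the assertion follows. $\square$

Theorems 1–3, the local asymptotic minimax theorem and Le Cam's third lemma ([LY2], [vV]) yield the counterpart for spike times of Corollary 2 in [Hö1].

**Corollary 1.** Let $\theta\in\Theta$, let $x$ be any state, and let $w:\mathbb R^3\to[0,\infty)$ be bounded, continuous and subconvex. Write $\theta_{n,h}=\theta+h/\sqrt n$. Every sequence of $\mathcal F_n$-measurable estimators $\theta_n'$ satisfies

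$$
\sup_{C<\infty}\ \liminf_{n\to\infty}\ \sup_{|h|\le C}E_{x,\theta_{n,h}}\,w\big(\sqrt n\,(\theta_n'-\theta_{n,h})\big)\ \ge\ \int w\,d\mathcal N\big(0,J(\theta)^{-1}\big).
$$

For $\theta_n'=\hat\theta_n$ and every $C$, the maximal risk over $|h|\le C$ converges to the right side.
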